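# A short proof of the bias and variance expansions for gamma and beta kernel density derivative estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short, self-contained proof of the bias and variance expansions of Funke and Hirukawa (2024) for gamma and beta kernel estimators of a density derivative. As in their work, the sample is i.i.d. and the density has a bounded, Hölder-continuous third derivative. The design point may be fixed or vary in a bounded set. One rescaling lemma, proved by dominated convergence, serves both kernels and both expansions, and no asymptotic formula for a special function is needed. The proof also corrects the published variance statement: the boundary constant is too large, and the interior remainder must be rescaled when the design point drifts to an endpoint.

**KEYWORDS:** Beta kernel; boundary variance; density derivative; dominated convergence; gamma kernel

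## 1. Introduction

Our purpose is to simplify the asymptotic theory of density derivative estimation with asymmetric kernels. Let $X_1,\dots,X_n$ have a density $f$ on $\mathbb R_+$ or $[0,1]$. Let $K_{\mathcal J(x,b)}$ be the gamma kernel ($\mathcal J=G$) of Chen (2000) or the beta kernel ($\mathcal J=B$) of Chen (1999), with design point $x$ and smoothing parameter $b$. Differentiating the kernel density estimator gives

$$
\hat f^{(1)}_{\mathcal J}(x)=\frac1n\sum_{i=1}^n\frac{\partial}{\partial x}K_{\mathcal J(x,b)}(X_i). \tag{1}
$$

Theorem 2.1 of Funke and Hirukawa (2024), hereafter 'FH', gives the leading bias and variance terms of (1). Their proof, the only one known to us, treats four cases: bias and variance for each kernel. It uses two lemmata on logarithmic moments, a third lemma derived from Gordon's (1994) digamma and trigamma inequalities, an eighth-moment bound, and Chen's Stirling-type approximations to integrals of squared kernels.

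This paper makes two contributions. First, it replaces those tools by one elementary lemma. After a change of scale, the weight function in (1) converges under an integrable envelope. The limit gives the variance, and the envelope bounds the remainder in the bias. The normalising constants of the kernels cancel, so they never need to be approximated. Second, the paper repairs the variance statement, which is false as printed near an endpoint where the density is positive. The bias expansion and the variance expansion at fixed interior points are recovered in full. Proposition 2.2 shows that each departure from the published statement is needed.

Several of the ideas have precedents. Hoffmann and Jones (2015) and Ouimet (2022) use normal approximations to asymmetric kernels for estimators of the density itself. Rescaling a gamma integrand and applying dominated convergence is Laplace's method, familiar from proofs of Stirling's formula (e.g. Patin 1989). Here it is applied to the kernel and its score together.

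The bias expansion is a differentiated Voronovskaya formula, of the kind proved by Floater (2005) for Bernstein polynomials and by Abel (2023) and Volkov (2026) for wider classes of operators. Volkov, in particular, also combines an exact polynomial identity with a bound on a score-weighted remainder. His setting is different: the score is linear in the observation, and the design point stays away from the boundary. We keep FH's use of a cubic Taylor polynomial with a Hölder remainder. Finally, Dobrovidov and Markovich (2014) obtain the same leading interior variance term for Chen's modified gamma kernel, using Stirling and digamma expansions.

Section 2 states the results and compares them with those of FH. Section 3 concludes, and the Appendix contains the proofs.

Throughout, $\Gamma$ and $B(\cdot,\cdot)$ are the gamma and beta functions, $\Psi=\Gamma'/\Gamma$, and $\Psi_1=\Psi'$. The support $S$ is $\mathbb R_+$ for $\mathcal J=G$ and $[0,1]$ for $\mathcal J=B$. Both $b$ and $x\in S$ may depend on $n$, and limits are taken as $n\to\infty$. We call $x$ *interior* if $x/b\to\infty$ and, for $\mathcal J=B$, also $(1-x)/b\to\infty$. We call $x$ a *boundary* point if $x/b\to\kappa$ or, for $\mathcal J=B$, $(1-x)/b\to\kappa$, where $\kappa\in[0,\infty)$. The letter $C$ denotes constants that do not depend on $n$ or on the variables $u$ and $z$.

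## 2. The estimators and their large-sample behaviour

### 2.1. The estimators

For $u$ in the interior of $S$, the kernels in (1) are

$$
K_{G(x,b)}(u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad
K_{B(x,b)}(u)=\frac{u^{x/b}(1-u)^{(1-x)/b}}{B\{x/b+1,(1-x)/b+1\}},
$$

and they are set to zero elsewhere. To treat them together, put $\epsilon=0$ for $\mathcal J=G$ and $\epsilon=1$ for $\mathcal J=B$, and define

$$
v(u)=u(1-\epsilon u).
$$

### 2.2. Regularity conditions

**Assumption 2.1:** $X_1,\dots,X_n$ are i.i.d. with density $f$ on $S$.

**Assumption 2.2:** $f^{(3)}$ is bounded on $S$, and for some $\varsigma\in(0,1]$ it satisfies $|f^{(3)}(u)-f^{(3)}(u')|\le C|u-u'|^{\varsigma}$ for all $u,u'\in S$.

**Assumption 2.3:** $b>0$ and $b\to0$.

These are the conditions of FH without their requirement $nb^3\to\infty$. That requirement makes the boundary variance vanish, but it plays no role in the expansions.

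### 2.3. Convergence properties

#### 2.3.1. Bias and variance

**Theorem 2.1:** *Let Assumptions 2.1–2.3 hold, let $\mathcal J\in\{G,B\}$, and let $x\in S$ be fixed or vary with $n$ in a bounded set.*

(i) *Bias:*

$$
E\{\hat f^{(1)}_{\mathcal J}(x)\}=f^{(1)}(x)+\mathcal B_{\mathcal J}(x,f)\,b+O(b^{1+\varsigma/2}),
$$

*where*

$$
\mathcal B_{\mathcal J}(x,f)=
\begin{cases}
\frac32f^{(2)}(x)+\frac12xf^{(3)}(x)&\text{for }\mathcal J=G,\\[3pt]
-2f^{(1)}(x)+\frac32(1-2x)f^{(2)}(x)+\frac12x(1-x)f^{(3)}(x)&\text{for }\mathcal J=B.
\end{cases}
$$

(ii) *Variance:*

$$
\operatorname{Var}\{\hat f^{(1)}_{\mathcal J}(x)\}=
\begin{cases}
\dfrac{\mathcal V_{\mathcal J}(x)}{nb^{3/2}}\{f(x)+o(1)\}&\text{for interior }x,\\[10pt]
\dfrac{\mathcal C(\kappa)}{nb^{3}}\{f(x)+o(1)\}&\text{for boundary }x,
\end{cases}
$$

*where $\mathcal V_{\mathcal J}(x)=\{4\sqrt\pi\,v(x)^{3/2}\}^{-1}$ and*

$$
\mathcal C(\kappa)=\frac{\Gamma(2\kappa+1)}{2^{2\kappa+1}\Gamma^2(\kappa+1)}
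\Big[\{\Psi(\kappa+1)-\Psi(2\kappa+1)+\log2\}^2+\Psi_1(2\kappa+1)\Big]. \tag{2}
$$

*In particular, if $x$ stays away from the endpoints of $S$, the remainder in the variance is $o(n^{-1}b^{-3/2})$.*

The proof treats (1) like an ordinary kernel derivative estimator with bandwidth $s$, where $s=\sqrt{bv(x)}$ in the interior and $s=b$ at the boundary. Lemma A.1 supplies the limiting weight function $\phi$. In both regions, the leading variance term then has the familiar form $f(x)(ns^3)^{-1}\int\phi^2$. The bias coefficient is read off from the ordinary moments of the kernel.

#### 2.3.2. Comparison with the published statement

Theorem 2.1 also covers $\kappa=0$, and hence the endpoints themselves. Beyond this extension, it departs from the statement in FH in three ways.

First, FH give the boundary constant, for $\kappa>0$, as

$$
\mathcal C_{FH}(\kappa)=\frac{\Gamma(2\kappa+1)}{\kappa\,2^{2\kappa+2}\Gamma^2(\kappa+1)}.
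$$

Their proof does reach the bracket in (2), with $x/b$ in place of $\kappa$. It then replaces the bracket by $1/(2\kappa)$, using an approximation that requires $x/b\to\infty$. For example,

$$
\mathcal C(1)=\tfrac14\Big\{(\log2-\tfrac12)^2+\tfrac{\pi^2}{6}-\tfrac54\Big\}\approx0.108,\qquad \mathcal C_{FH}(1)=0.125.
$$

Second, FH write the remainder as $o(n^{-1}b^{-3/2})$ for every interior $x$. Our remainder carries the factor $\mathcal V_{\mathcal J}(x)$, which matters only when $x$ approaches an endpoint.

Third, we state explicitly that $x$ is bounded. FH use this implicitly when they bound the eighth moment of the gamma kernel about $x$ by $O(b^4)$.

The next result shows that none of these changes can be dropped. It is not used in the proof of Theorem 2.1.

**Proposition 2.2:** *Under Assumptions 2.1–2.3, and even if $nb^3\to\infty$, the following hold.*

(a) *$\mathcal C(\kappa)<\mathcal C_{FH}(\kappa)\le(4\sqrt\pi\,\kappa^{3/2})^{-1}$ for every $\kappa>0$. Hence the published boundary expansion fails whenever $f$ is positive at the endpoint concerned.*

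(b) *If $f(0)>0$, there is an interior sequence $x\to0$ along which the remainder in the variance is not $o(n^{-1}b^{-3/2})$.*

(c) *For $\mathcal J=G$, there are $f$, $b$ and $x\to\infty$ for which the remainder in the bias is not $o(b)$.*

## 3. Conclusion

The bias and variance expansions of the gamma and beta kernel derivative estimators follow from one rescaling lemma and the ordinary moments of the kernels. The same argument gives the correct boundary constant and includes the endpoints. The corrections leave unchanged FH's optimal mean squared error rates, namely $n^{-4/7}$ at fixed interior points and $n^{-2/5}$ at boundary points.

## References

- Abel, U. (2023), 'Simultaneous Approximation by Operators of Exponential Type', arXiv:2309.09099.
- Chen, S.X. (1999), 'Beta Kernel Estimators for Density Functions', *Computational Statistics & Data Analysis*, 31, 131–145.
- Chen, S.X. (2000), 'Probability Density Function Estimation Using Gamma Kernels', *Annals of the Institute of Statistical Mathematics*, 52, 471–480.
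- Dobrovidov, A.V., and Markovich, L.A. (2014), 'Nonparametric Gamma Kernel Estimators of Density Derivatives on Positive Semiaxis', arXiv:1401.6783.
- Floater, M.S. (2005), 'On the Convergence of Derivatives of Bernstein Approximation', *Journal of Approximation Theory*, 134, 130–135.
- Funke, B., and Hirukawa, M. (2024), 'Density Derivative Estimation Using Asymmetric Kernels', *Journal of Nonparametric Statistics*, 36, 994–1017.
- Gordon, L. (1994), 'A Stochastic Approach to the Gamma Function', *American Mathematical Monthly*, 101, 858–865.
- Hoffmann, T., and Jones, N.S. (2015), 'Unified Treatment of the Asymptotics of Asymmetric Kernel Density Estimators', arXiv:1512.03188.
- Ouimet, F. (2022), 'A Multivariate Normal Approximation for the Dirichlet Density and Some Applications', *Stat*, 11, e410.
- Patin, J.M. (1989), 'A Very Short Proof of Stirling's Formula', *American Mathematical Monthly*, 96, 41–42.
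- Volkov, O. (2026), 'Sharp Simultaneous Asymptotic Expansions for Sample-Mean Operators from Natural Exponential Families', arXiv:2611.28165.

## Appendix

### A.1. Auxiliary results

#### A.1.1. Two identities

Write $K_x=K_{\mathcal J(x,b)}$ and $W_x=\partial K_x/\partial x$. Let $h(u)=\log\{u/(1-\epsilon u)\}$, so that $h'=1/v$.

The density $K_x$ is proportional to $K_0\,e^{xh/b}$. This is an exponential family whose parameter range, $(-b,\infty)$ or $(-b,1+b)$, is open and contains $S$. Its normalising integral and its moments may therefore be differentiated in $x$ under the integral sign. Differentiating $\log K_x(u)$ in $x$ and in $u$ gives

$$
W_x(u)=\frac1b\Big\{h(u)-\int hK_x\Big\}K_x(u),\qquad
\frac{\partial}{\partial u}\log K_x(u)=\frac{x-u}{b\,v(u)}. \tag{A1}
$$

#### A.1.2. Lemma A.1

*Let $b\to0$, and define $c$, $s$ and $\phi$ as follows.*

(a) *For interior $x$, let $c=x$, $s=\sqrt{bv(x)}$ and $\phi(z)=ze^{-z^2/2}/\sqrt{2\pi}$.*

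(b) *For $x/b\to\kappa\in[0,\infty)$, let $c=0$, $s=b$ and*

$$
\phi(z)=\{\log z-\Psi(\kappa+1)\}\frac{z^\kappa e^{-z}}{\Gamma(\kappa+1)}\quad(z>0),\qquad \phi(z)=0\quad(z\le0).
$$

*In either case, $\phi_n(z):=s^2W_x(c+sz)\to\phi(z)$ pointwise. Moreover, for all large $n$ and all $z\ne0$,*

$$
|\phi_n(z)|\le C\,D(z),\qquad D(z):=\big(1+\big|\log|z|\big|\big)e^{-|z|/4}.
$$

#### A.1.3. Proof of Lemma A.1

Let $I_n=\{z:v(c+sz)>0\}$. On $I_n$, let $q_n(z)$ be any positive multiple of $K_x(c+sz)$, and let $\ell_n(z)$ be $(s/b)h(c+sz)$ plus any constant. Set both to zero off $I_n$. Since $sK_x(c+sz)=q_n(z)/\int q_n$, the first identity in (A1) becomes

$$
\phi_n=\left(\ell_n-\frac{\int\ell_nq_n}{\int q_n}\right)\frac{q_n}{\int q_n}. \tag{A2}
$$

We shall choose these functions so that, for some $q$ and $\ell$ with $\int q>0$,

$$
q_n\to q,\qquad \ell_n\to\ell\quad\text{pointwise},\qquad (1+|\ell_n|)\,q_n\le CD\quad\text{for large }n. \tag{A3}
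$$

The integrals in (A2) then converge by dominated convergence. This gives the bound on $\phi_n$, and shows that its limit is (A2) with $(q,\ell)$ in place of $(q_n,\ell_n)$.

**(a) For interior $x$:** Here $b/v(x)\to0$ and $|v'(x)|\le1$. Hence

$$
w_n(t):=\frac{v(x+st)}{v(x)}=1+v'(x)\sqrt{\frac{b}{v(x)}}\;t-\epsilon bt^2\longrightarrow1
$$

uniformly on compact sets. In particular, each $z$ eventually lies in $I_n$. By the second identity in (A1) and $h'=1/v$, we may take

$$
q_n=e^{-Q_n},\qquad Q_n(z)=\int_0^z\frac{t\,dt}{w_n(t)}\ge0,\qquad \ell_n(z)=\int_0^z\frac{dt}{w_n(t)}.
$$

The limits are $q(z)=e^{-z^2/2}$ and $\ell(z)=z$, which give the stated $\phi$.

For large $n$, we have $w_n(t)\ge1/2$ when $|t|\le1$, and $w_n(t)\le1+|t|$ for all $t$. Thus $|t|/w_n(t)\ge\max\{1/2,\,1/w_n(t)\}$ for $t\in I_n$ with $|t|\ge1$. Integrating, we obtain on $I_n$

$$
Q_n(z)\ge\frac{|z|-1}{2},\qquad|\ell_n(z)|\le2+Q_n(z).
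$$

Therefore

$$
(1+|\ell_n|)\,q_n\le(3+Q_n)e^{-Q_n}\le3e^{-Q_n/2}\le3e^{(1-|z|)/4},
$$

which proves (A3).

**(b) For $x/b\to\kappa$:** Take

$$
\ell_n(z)=\log z-\log(1-\epsilon bz),\qquad
q_n(z)=\begin{cases}z^{x/b}e^{-z}&\text{for }\mathcal J=G,\\ z^{x/b}(1-bz)^{(1-x)/b}&\text{for }\mathcal J=B.\end{cases}
$$

For $z>0$ the limits are $\ell(z)=\log z$ and $q(z)=z^\kappa e^{-z}$. They give the stated $\phi$, because $\int q=\Gamma(\kappa+1)$ and $\int\ell q=\Gamma'(\kappa+1)$.

For $\mathcal J=B$, the inequality $1+|\log y|\le1/y$ on $(0,1]$ shows that, on $I_n$ and for large $n$,

$$
\{1+|\log(1-bz)|\}(1-bz)^{(1-x)/b}\le(1-bz)^{(1-x-b)/b}\le e^{-z/2}.
$$

For both kernels and large $n$, it follows that

$$
(1+|\ell_n|)\,q_n\le(1+|\log z|)(1+z)^{\kappa+1}e^{-z/2}\le CD(z)\qquad(z>0),
$$

which proves (A3). ∎

### A.2. Proof of Theorem 2.1

For $\mathcal J=B$, replacing $(X_i,x)$ by $(1-X_i,1-x)$ changes the signs of the estimator, of $f^{(1)}(x)$ and of $\mathcal B_B(x,f)$. It leaves the variance unchanged, so the right endpoint reduces to the left one. Also, every sequence of design points has an interior or a boundary subsequence, so it suffices to prove (i) for those two types.

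We may thus assume that Lemma A.1 applies. In both of its cases, since $x$ is bounded,

$$
s^2=O(b),\qquad|c+sz-x|\le Cs(1+|z|). \tag{A4}
$$

#### A.2.1. Proof of (i)

For $m=0,1,2,3$, the moments of the gamma and beta distributions are

$$
\int u^mK_y(u)\,du=\prod_{j=1}^m\frac{y+jb}{1+\epsilon(j+1)b}
=y^m+b\left\{\frac{m(m+1)}2y^{m-1}-\epsilon\frac{m(m+3)}2y^m\right\}+R_m(y).
$$

Here $R_m$ is a polynomial of degree at most $m$ with coefficients $O(b^2)$, so $R_m'=O(b^2)$ on bounded sets. The expression in braces equals $v'g'+\frac12vg''$ for $g(y)=y^m$.

Let $P$ be the cubic Taylor polynomial of $f$ at $x$. Its coefficients are bounded because $x$ is. Differentiating the moment identities in $y$, combining them with the coefficients of $P$, and setting $y=x$ gives

$$
\int W_xP=P'(x)+b\,\big(v'P'+\tfrac12vP''\big)'(x)+O(b^2).
$$

The first term is $f^{(1)}(x)$, and the coefficient of $b$ is

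$$
\big(v''f^{(1)}+\tfrac32v'f^{(2)}+\tfrac12vf^{(3)}\big)(x)=\mathcal B_{\mathcal J}(x,f).
$$

Assumption 2.2 gives $|f(u)-P(u)|\le C|u-x|^{3+\varsigma}$ on $S$. By the substitution $u=c+sz$, Lemma A.1 and (A4),

$$
\left|\int W_x\,(f-P)\right|\le Cs^{2+\varsigma}\int D(z)(1+|z|)^4\,dz=O(b^{1+\varsigma/2}).
$$

Since $E\{\hat f^{(1)}_{\mathcal J}(x)\}=\int W_xf$, part (i) follows.

#### A.2.2. Proof of (ii)

By (i), $\int W_xf=O(1)$. Independence and the same substitution give

$$
ns^3\operatorname{Var}\{\hat f^{(1)}_{\mathcal J}(x)\}
=s^3\int W_x^2f-s^3\Big(\int W_xf\Big)^2
=\int_{I_n}\phi_n^2(z)f(c+sz)\,dz+O(s^3).
$$

Taylor's formula and (A4) imply $|f(c+sz)-f(x)|\le Cs(1+|z|)^3$ on $I_n$. Since $D^2(z)(1+|z|)^3$ is integrable, Lemma A.1 and dominated convergence yield

$$
ns^3\operatorname{Var}\{\hat f^{(1)}_{\mathcal J}(x)\}=f(x)\int\phi^2+o(1).
$$

For interior $x$, we have $s^3=b^{3/2}v(x)^{3/2}$ and

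$$
\int\phi^2=\frac1{2\pi}\int z^2e^{-z^2}dz=\frac1{4\sqrt\pi}.
$$

For boundary $x$, we have $s^3=b^3$ and, with $y=2z$,

$$
\int\phi^2=\frac{1}{2^{2\kappa+1}\Gamma^2(\kappa+1)}\int_0^\infty\{\log y-\log2-\Psi(\kappa+1)\}^2y^{2\kappa}e^{-y}\,dy=\mathcal C(\kappa).
$$

The last equality follows by expanding the square, since $\int_0^\infty(\log y)^ky^{2\kappa}e^{-y}dy=\Gamma^{(k)}(2\kappa+1)$ and $\Gamma''/\Gamma=\Psi^2+\Psi_1$. This proves the theorem. ∎

### A.3. Proof of Proposition 2.2

**(a)** Let $d=\Psi(\kappa+1)-\Psi(2\kappa+1)+\log2$. The duplication formula states that

$$
\sqrt\pi\,\Gamma(2\kappa+1)=2^{2\kappa}\Gamma(\kappa+\tfrac12)\Gamma(\kappa+1).
$$

Its logarithmic derivative and the series for $\Psi$ give

$$
d=\frac{\Psi(\kappa+1)-\Psi(\kappa+\frac12)}2=\sum_{j\ge1}\frac{(-1)^{j-1}}{2\kappa+j}=\int_0^1\frac{t^{2\kappa}}{1+t}\,dt.
$$

Since $1+t\ge2\sqrt t$, we have $0<d\le1/(4\kappa+1)$. In addition,

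$$
\Psi_1(2\kappa+1)=\sum_{j\ge1}\frac1{(2\kappa+j)^2}<\sum_{j\ge1}\frac1{(2\kappa+j)^2-\frac14}=\frac2{4\kappa+1}.
$$

The bracket in (2) is therefore less than $(8\kappa+3)/(4\kappa+1)^2<1/(2\kappa)$, which is the first inequality.

For the second, the duplication formula gives $\mathcal C_{FH}(\kappa)=\Gamma(\kappa+\frac12)/\{4\sqrt\pi\,\kappa\,\Gamma(\kappa+1)\}$. By the Cauchy–Schwarz inequality, $\Gamma^2(\kappa+\frac12)\le\Gamma(\kappa)\Gamma(\kappa+1)=\Gamma^2(\kappa+1)/\kappa$, and the claim follows.

**(b)** Put $\Delta_n(x)=nb^{3/2}\operatorname{Var}\{\hat f^{(1)}_{\mathcal J}(x)\}-\mathcal V_{\mathcal J}(x)f(x)$. For each fixed integer $k\ge1$, Theorem 2.1 and part (a) give

$$
b^{3/2}\Delta_n(kb)\to f(0)\left\{\mathcal C(k)-\frac1{4\sqrt\pi\,k^{3/2}}\right\}<0.
$$

Hence there are $N_1<N_2<\cdots$ such that $\Delta_n(kb)\le-1$ and $kb\le1/(k+1)$ for all $n\ge N_k$. Set $x=kb$ for $N_k\le n<N_{k+1}$. Then $x\to0$ and $x/b\to\infty$, but $\Delta_n(x)\le-1$.

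**(c)** Let $g$ be a smooth density on $\mathbb R$ that vanishes outside $[0,1]$, and choose $t_0$ with $g^{(3)}(t_0)\ne0$. The density

$$
f(u)=\tfrac12e^{-u}+\sum_{k\ge2}2^{-k}g(u-4^k),\qquad u\ge0,
$$

satisfies Assumption 2.2. Take $j=\lfloor\frac14\log_2n\rfloor$, $b=2^{-j}$ and $x=4^j+t_0$. Then $nb^3\to\infty$ and

$$
f^{(1)}(x)+\mathcal B_G(x,f)\,b\to\tfrac12g^{(3)}(t_0)\ne0.
$$

However, $s=\sqrt{bx}\to\infty$. Lemma A.1(a), which does not require $x$ to be bounded, gives

$$
\big|E\{\hat f^{(1)}_G(x)\}\big|\le s^{-1}\sup f\int|\phi_n|\to0.
$$

The remainder in the bias therefore does not tend to zero. ∎
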